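# A sharp sample growth threshold for variable sample size penalty methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the quadratic penalty method with line search for equality constraints given as expectations. Iteration $k$ uses the penalty parameter $k^a$, $0<a\le1$, a gradient-related direction, and the first $N_k$ terms of one i.i.d. sample. The objective and the expected constraints are smooth and subanalytic, and the sampled constraints are smooth with square-integrable local bounds. Neither convexity nor a constraint qualification is assumed. For $N_k=\lceil k^b\rceil$ we prove that bounded runs with a feasible accumulation point converge almost surely, on all such problems, if and only if $b>1$ and $a+b\ge2$. Without the feasibility condition the criterion is $b>2$. Thus slightly more than linear growth can suffice, although the sampling errors are then far from summable. We refine the threshold in terms of a degeneracy exponent of the constraints. We also give an adaptive rule under which, almost surely, every bounded run has finite length. The rule does not know the exponent, yet its sample sizes exceed the corresponding threshold by at most a logarithmic factor.

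**Keywords** stochastic optimization · equality constraints · variable sample size · penalty method · convergence of iterates · Łojasiewicz inequality

## 1 Introduction

The subject of this paper is the problem

$$\min_x f(x)\quad\text{subject to}\quad h(x):=E\big(H(x,\xi)\big)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is known exactly and $h:\mathbb R^n\to\mathbb R^m$ is accessible only through samples of $\xi$.

Variable sample size methods replace the expectation by an average whose length changes during the run [5,14,15]. Krejić, Krklec Jerinkić and Rožnjik [17] combined this idea with a quadratic penalty and a line search. They use a cumulative sample, so every average is taken over an initial segment of one list. Their theorem concerns the problem defined by a fixed maximal sample. It states that the accumulation points of a selected subsequence are stationary for the infeasibility, and are Karush-Kuhn-Tucker (KKT) points under the Linear Independence Constraint Qualification (LICQ). Unbounded samples are treated in [18].

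This leaves a basic question. Do the iterates settle at one point of the original problem (1), and how fast must the sample grow for this to happen? Solutions need not be isolated, and every new sample can move the iterates along the solution set. The sampled problems may also be infeasible when (1) is feasible [20].

Recent work on sampled constraints gives complexity bounds under regularity conditions [8,9,10]. The almost sure results in [7,16] concern accumulation points or the distance to the KKT set. In [21], a primal-dual method with growing batches is shown to converge to one KKT point by means of quadratic Lyapunov functions centered at KKT points. Such functions are not available for general nonconvex problems.

The usual tool for convergence of nonconvex iterates is the Kurdyka-Łojasiewicz inequality [1,3,19]. It has been applied to constrained problems under a constraint qualification [6] and to stochastic gradients [23]. Penalty dynamics with a diverging parameter are studied under convexity in [4]. For steps bounded away from zero, the inexact frameworks [13,22] essentially require summable errors. The sampling error has order $N_k^{-1/2}$, so for $N_k=\lceil k^b\rceil$ these frameworks need $b>2$, even with a fixed penalty parameter.

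We determine the actual threshold for the penalty parameters $\mu_k=k^a$, $0<a\le1$. The results below hold almost surely for bounded runs, under the smoothness, moment, direction and subanalyticity conditions in Assumptions 1–3. On each ball, $h$ has a degeneracy exponent $\sigma\in[0,1)$, defined in (12), and LICQ gives $\sigma=0$. Put

$$b^*(a,\sigma)=\max\Big\{1,\;2-\frac{2a}{1+\sigma}\Big\}. \tag{2}$$

* If $N_k=\lceil k^b\rceil$ with $b>b^*(a,\sigma)$, a run with a feasible accumulation point has finite length. If $b>2$, feasibility is not needed (Theorem 3).
* For each $\sigma\in\{0,\frac12,\frac23,\dots\}$ and $0<b\le b^*(a,\sigma)$, convergence fails on a polynomial problem in three variables. It fails for every choice of sample sizes of exact order $k^b$, including oscillating ones. For infeasible problems it can fail for every $b\le2$ (Theorem 4).
* An adaptive rule gives finite length whether or not the run approaches feasibility. It uses $O(k^2\log^{14}k)$ samples at iteration $k$, and $O(k^{b^*(a,\sigma)}\log^{14}k)$ if the limit is feasible. A feasible limit is a Fritz John point of (1), and a KKT point under LICQ (Theorems 1 and 2).

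Since $b^*(1,\sigma)=1$ for every $\sigma<1$, nearly linear growth suffices for $a=1$ however degenerate a feasible limit is. To our knowledge, neither these thresholds nor convergence of the whole sequence in this setting was known.

Two features of the formulation in [17] explain the gain. The sampling error enters through a square that is small near the feasible set. Also, with a cumulative sample, the changes of this square caused by new observations largely cancel. Our method differs from that of [17] in three respects: the penalty parameter is prescribed, the directions are uniformly gradient related, and the sample size does not decrease in the convergence theorems.

Section 2 states the algorithm, Section 3 proves convergence and Section 4 gives the lower bounds. Conclusions follow in Section 5, and a geometric lemma is proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\nabla h$ for the $m\times n$ Jacobian. The notation $p_k\asymp q_k$ means $p_k=O(q_k)$ and $q_k=O(p_k)$. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the sample path and change from line to line.

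## 2 The Algorithm

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and define

$$\hat h_N(x)=\frac1N\sum_{i=1}^NH(x,\xi_i),\qquad \delta_N=\hat h_N-h,\qquad \hat\theta_N=\|\hat h_N\|^2,\qquad \theta=\|h\|^2 .$$

Iteration $k$ works with the penalty function divided by its parameter,

$$F_k(x)=\hat\theta_{N_k}(x)+f(x)/\mu_k .$$

We put $g_k=\nabla F_k(x_k)$ and $v_k=\hat h_{N_k}(x_k)$.

The sample size test in [17] uses an estimate of the error in $\hat h_N$. We estimate the error in $\hat\theta_N$ instead. Since $|\hat\theta_N-\theta|\le\|\delta_N\|(2\|\hat h_N\|+\|\delta_N\|)$, a natural measure is

$$\varepsilon_k(N)=\frac1{\sqrt N}\Big(\|\hat h_N(x_k)\|+\frac1{\mu_k}+\frac1{\sqrt N}\Big),\qquad \varepsilon_k=\varepsilon_k(N_k).$$

The term $1/\mu_k$ accounts for the infeasibility that the objective can create in one step.

**Algorithm 1**

**Step 0** Choose $x_1\in\mathbb R^n$, $a\in(0,1]$, $\beta,\eta\in(0,1)$ and $\nu>0$. Put $k=1$ and $N_0=1$.

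**Step 1** Put $\mu_k=k^a$.

**Step 2** Let $N_k$ be the smallest integer $N\ge N_{k-1}$ for which
$$\varepsilon_k(N)\le\frac{\nu}{k\log^7(k+1)}. \tag{3}$$

**Step 3** Choose a search direction $d_k$.

**Step 4** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$F_k(x_k+\alpha d_k)\le F_k(x_k)+\eta\alpha g_k^Td_k .$$

**Step 5** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

We also consider other sampling rules in place of Step 2. Let $\mathscr F_i$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_i$. A rule is *admissible* if the $N_k$ are finite stopping times for $(\mathscr F_i)$, are nondecreasing, and tend to infinity. The schedules $N_k=\lceil k^b\rceil$ with $b>0$ are admissible. Under Assumptions 1–2 below, so is Step 2, because $\hat h_N$ is almost surely locally bounded uniformly in $N$, and $\varepsilon_k\ge1/N_k$.

A *run* is a realization of $\{x_k\}$. It has *finite length* if $\sum_k\|x_{k+1}-x_k\|<\infty$, in which case it converges.

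## 3 Convergence analysis

**Assumption 1** *The gradient of $f$ is locally Lipschitz. The map $H$ is measurable and $H(\cdot,\xi)\in C^1(\mathbb R^n)$. For every closed ball $B$ there is a square-integrable $L_B(\xi)$ that bounds $\|H(\cdot,\xi)\|$, $\|\nabla H(\cdot,\xi)\|$ and the Lipschitz constant of $\nabla H(\cdot,\xi)$ on $B$.*

**Assumption 2** *The direction $d_k$ is $\mathscr F_{N_k}$-measurable. There are $c_1,c_2>0$ such that $g_k^Td_k\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$ for all $k$.*

Assumption 2 covers the negative gradient, and quasi-Newton directions whose matrices have eigenvalues in a fixed compact subset of $(0,\infty)$.

**Lemma 1** *Under Assumptions 1–2 the following holds almost surely. For every closed ball $B$,*

$$r_N:=\max_{x\in B}\big(\|\delta_N(x)\|+\|\nabla\delta_N(x)\|\big)=O\big(\log N/\sqrt N\big). \tag{4}$$

*Moreover, every bounded run satisfies*

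$$F_k(x_{k+1})\le F_k(x_k)-c\|g_k\|^2,\qquad \|x_{k+1}-x_k\|\le c_2\|g_k\|,\qquad \|g_k\|\le C\big(\|v_k\|+\mu_k^{-1}\big). \tag{5}$$

*Proof* It suffices to consider balls of integer radius centered at the origin. The entries of $H(x,\cdot)$ and $\nabla H(x,\cdot)$, $x\in B$, form classes that are Lipschitz in a bounded finite-dimensional parameter. Their envelopes and Lipschitz constants are square integrable. For such classes $E(r_N^2)=O(1/N)$; see [24, Theorems 2.7.11, 2.14.2 and 2.14.5]. The sequence $Nr_N$ is a submartingale, so Doob's inequality gives

$$P\Big(\max_{N\le2^j}Nr_N\ge j2^{j/2}\Big)=O(j^{-2}).$$

The Borel-Cantelli lemma yields (4).

By the strong law of large numbers for $L_B$, the maps $\hat h_N$ and $\nabla\hat h_N$ are bounded and Lipschitz on each ball, uniformly in $N$. The same then holds for $\nabla F_k$, and the last inequality in (5) follows. On a bounded run, all trial points of Step 4 lie in one ball. If $L$ is a common Lipschitz constant of the $\nabla F_k$ there, every $\alpha\le\min\{1,2(1-\eta)c_1/(Lc_2^2)\}$ passes the test in Step 4. Hence $\inf_k\alpha_k>0$, which gives the first inequality. The second follows from $\alpha_k\le1$. □

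For a bounded run, $B$ will denote a ball of integer radius, centered at the origin, that contains all points within distance $\max\{1,c_2\}\|g_k\|$ of $x_k$ for every $k$. The numbers $r_N$ refer to this ball.

Enlarging the sample after iteration $k$ changes the penalty function value by

$$J_k=\hat\theta_{N_{k+1}}(x_{k+1})-\hat\theta_{N_k}(x_{k+1}).$$

The next lemma shows that a bound on the precision $\varepsilon_k$ controls the sum of all future changes, with only a logarithmic loss. This is where the cumulative sample is used.

**Lemma 2** *Let Assumptions 1–2 hold, let the sampling rule be admissible, and let $\{D_k\}$ be a deterministic, positive, eventually nonincreasing sequence. Almost surely on the event that the run is bounded, $\log N_k\asymp\log k$ and $\varepsilon_k=O(D_k/\log^4k)$, the series $\sum_kJ_k$ converges and*

$$R_k:=\sum_{j\ge k}J_j=O(D_k).$$

*Proof* For $i\ge N_1$ let $k(i)$ be the index $k$ with $N_k\le i<N_{k+1}$, and put $X_i=x_{k(i)+1}$. The $N_k$ are stopping times and $x_{k+1}$ is $\mathscr F_{N_k}$-measurable. Therefore $k(i)$ and $X_i$ are $\mathscr F_i$-measurable, and

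$$\zeta_{i+1}=H(X_i,\xi_{i+1})-h(X_i)$$

has conditional mean zero given $\mathscr F_i$. Adding one observation at a time gives

$$J_k=\sum_{i:\,k(i)=k}\left(\frac{2\hat h_i(X_i)^T\zeta_{i+1}}{i+1}-\frac{2\hat h_i(X_i)^T\delta_i(X_i)}{i+1}+\frac{\|\zeta_{i+1}-\delta_i(X_i)\|^2}{(i+1)^2}\right). \tag{6}$$

Work on the event in the statement, with $i$ large and $k=k(i)$. Then $\log i\asymp\log k$. By (4) and (5),

$$\|\hat h_i(X_i)\|\le\|v_k\|+r_{N_k}+C\|x_{k+1}-x_k\|+r_i\le C\varepsilon_k\sqrt{N_k}\,\log k\le\frac{CD_k\sqrt i}{\log^3i}.$$

We also have $1/i\le1/N_k\le\varepsilon_k\le CD_k/\log^4i$.

Divide each of the three terms in (6) by $D_{k(i)}$. The second becomes $O(1/(i\log^2i))$. The third becomes $O\big((1+L_B(\xi_{i+1})^2)/(i\log^4i)\big)$. Both are almost surely summable. The first has conditional mean zero and conditional variance $O(1/(i\log^6i))$. A series of conditionally centered terms converges almost surely on the event that its conditional variances are summable.

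Thus $\sum_kJ_k/D_k$ converges. By Abel summation, $\sum_kJ_k$ converges, and for large $k$

$$|R_k|\le D_k\sup_{l\ge k}\Big|\sum_{j=k}^lJ_j/D_j\Big| .\qquad\square$$

We now impose a geometric condition. It concerns only the expected problem, not the functions $H(\cdot,\xi)$.

**Assumption 3** *The functions $f$ and $h$ are subanalytic.*

This holds if they are real analytic or semialgebraic. Their restrictions to balls are then definable in the o-minimal structure $\mathbb R_{\rm an}$, and hence in $\mathbb R_{\rm an,exp}$, which also contains $\exp$, $\log$ and all real powers. Unless stated otherwise, *definable* refers to the latter structure. We use the following facts from [12].

* Definable families of nonempty sets have definable selections.
* Definable maps are $C^1$ on the cells of a finite cell decomposition.
* A definable function of one variable is eventually $C^1$ and monotone. If it is bounded, its derivative is therefore integrable at infinity.
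* A bounded function of $s>0$ definable in $\mathbb R_{\rm an}$ has a convergent Puiseux expansion at $0$.

The following lemma is proved in the Appendix. It does not restrict the speed or the jumps of $z(t)$, which will allow us to treat the sampling error as a component of $z$.

**Lemma 3** *Let $Z\subset\mathbb R^d$ be a closed ball, and let $G(z,t)$ be definable and $C^1$ on a neighborhood of $Z\times[T,\infty)$. Let $z:[T,\infty)\to Z$ be measurable. Suppose that $V(t)=G(z(t),t)$ is Lipschitz on each interval $[k,k+1)$, $k\in\mathbb N$, $k\ge T$, and has no upward jumps. Suppose also that, for almost all $t$,*

$$V'(t)\le\partial_tG(z(t),t)-\gamma\|\nabla_zG(z(t),t)\|^2+\omega_0(t)^2, \tag{7}$$

*where $\gamma>0$ and $\omega_0$ is positive, definable and integrable at infinity. Then $\int^\infty\|\nabla_zG(z(t),t)\|\,dt<\infty$.*

**Theorem 1** *Let Assumptions 1–3 hold and let the sampling rule be admissible. Almost surely, every bounded run with*

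$$\log N_k=O(\log k),\qquad \varepsilon_k=O\big(1/(k\log^7k)\big) \tag{8}$$

*has finite length. Its limit $x^*$ satisfies $\nabla\theta(x^*)=0$, and with $\lambda_k=2\mu_kv_k$,*

$$\liminf_{k\to\infty}\|\nabla f(x_k)+\nabla h(x_k)^T\lambda_k\|=0 . \tag{9}$$

*If $x^*$ is feasible, it is a Fritz John point of (1), and a KKT point if LICQ holds at $x^*$. Almost surely, every bounded run of Algorithm 1 satisfies (8).*

*Proof* We begin with the last claim. On a bounded run, $\varepsilon_k(N)\le C/\sqrt N$ for all $k$ and $N$. Hence Step 2 gives $N_k=O(k^2\log^{14}k)$, and (8) follows from (3).

Now take any bounded run satisfying (8). Since $N_k\ge1/\varepsilon_k$, we have $\log N_k\asymp\log k$. Put $D(t)=1/(t\log^3t)$. Lemmas 1 and 2 give

$$R_k=O(D(k)),\qquad r_{N_k}\big(\|v_k\|+\mu_k^{-1}\big)=O(D(k)). \tag{10}$$

Throughout the proof $k$ is large.

*Interpolation.* For $t\in[k,k+1]$ let $F_{k,t}=\hat\theta_{N_k}+t^{-a}f$. Then $\|\nabla F_{k,t}-\nabla F_k\|\le Ck^{-1-a}$ on $B$. Let $L$ be a common Lipschitz constant of the $\nabla F_k$ on $B$, and let $\tau=\min\{1,1/(2L),c/3\}$ with $c$ from (5). For $t\in[k,k+1)$ put

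$$x(t)=x_k-\tau(t-k)g_k,\qquad p(t)=\nabla F_{k,t}(x(t)).$$

Then

$$\|p(t)-g_k\|\le\tfrac12\|g_k\|+Ck^{-1-a}. \tag{11}$$

We have $F_k(x_k-\tau g_k)\ge F_k(x_k)-\frac32\tau\|g_k\|^2$. Together with (5), this gives

$$F_{k,k+1}(x_{k+1})-F_{k,k+1}(x_k-\tau g_k)\le-\tfrac c2\|g_k\|^2+Ck^{-1-a}\|g_k\|\le C_1k^{-2-2a}$$

for some constant $C_1$. Define

$$S_k=R_k+C_1\sum_{j\ge k}j^{-2-2a},\qquad V(t)=F_{k,t}(x(t))+S_k\quad(k\le t<k+1).$$

Then $S_k=O(D(k))$. Since $F_{k+1}(x_{k+1})=F_{k,k+1}(x_{k+1})+J_k$ and $R_k=J_k+R_{k+1}$, the function $V$ has no upward jumps. On $(k,k+1)$, (11) yields

$$V'(t)=-\tau p(t)^Tg_k-at^{-1-a}f(x(t))\le-c\|p(t)\|^2-at^{-1-a}f(x(t))+Ct^{-2-2a}.$$

*A definable model.* The sampled functions need not be definable, so we represent their errors by additional variables. For $z=(x,u,u_0)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$, let

$$Y_j(u,t)=t^{-2}\sinh(u_j\log t),\quad j=1,\dots,m,$$

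$$G(z,t)=\|h(x)+Y(u,t)\|^2+t^{-a}f(x)+D(t)u_0 .$$

The function $G$ is $C^1$, and it is definable when $z$ is restricted to a ball. For $t\in[k,k+1)$, define $z(t)=(x(t),u(t),u_0(t))$ by

$$Y(u(t),t)=\delta_{N_k}(x(t)),\qquad u_0(t)=S_k/D(t).$$

Then $G(z(t),t)=V(t)$. Eventually $r_{N_k}\le1$, so $|u_j(t)|\le3$. Thus $z(t)$ is bounded.

From $\cosh\le1+|\sinh|$ we obtain, at $(z(t),t)$,

$$|\partial_{u_j}Y_j|\le(r_{N_k}+t^{-2})\log t,\qquad |\partial_tY_j|\le5(r_{N_k}+t^{-2})/t .$$

At the same point $h+Y=\hat h_{N_k}(x(t))$, whose norm is at most $C(\|v_k\|+\mu_k^{-1})$ by (5). So (10) gives $\|h+Y\|(r_{N_k}+t^{-2})=O(D(t))$. Consequently

$$\nabla_xG=p(t)-2\nabla\delta_{N_k}(x(t))^T(h+Y)=p(t)+O(D(t)),$$

$$\nabla_uG=O(D(t)\log t),\qquad \partial_{u_0}G=D(t),\qquad \partial_tG=-at^{-1-a}f(x(t))+O(D(t)/t).$$

Both $(D(t)\log t)^2$ and $t^{-2-2a}$ are $O(D(t)/t)$. Hence (7) holds for some $\gamma>0$ with

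$$\omega_0(t)=C\sqrt{D(t)/t}=\frac{C}{t\log^{3/2}t},$$

which is integrable.

*Conclusion.* By (11), $\|g_k\|\le2\|\nabla_zG(z(t),t)\|+C\omega_0(t)$ on $[k,k+1)$. Lemma 3 therefore gives $\sum_k\|g_k\|<\infty$, and the run has finite length by (5). Since $g_k\to\nabla\theta(x^*)$, the limit is stationary for $\theta$.

As $\sum_k\mu_k^{-1}=\infty$, we have $\liminf_k\mu_k\|g_k\|=0$. Moreover,

$$\|\mu_kg_k-\nabla f(x_k)-\nabla h(x_k)^T\lambda_k\|\le2\mu_kr_{N_k}\|v_k\|=O(k^aD(k))\to0 .$$

This proves (9). Along a subsequence realizing (9), let $(\lambda_0,\lambda)$ be an accumulation point of the unit vectors $(1,\lambda_k)/\|(1,\lambda_k)\|$. Then $\lambda_0\nabla f(x^*)+\nabla h(x^*)^T\lambda=0$, and LICQ forces $\lambda_0>0$. □

At a feasible limit, (9) is the approximate KKT condition for the original problem. It implies the KKT conditions under the cone-continuity property [2], which is weaker than LICQ and than the constant rank condition.

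To bound the sample sizes we need the rate at which $v_k$ tends to zero. We say that $h$ *has exponent* $\sigma\in[0,1)$ on a set $K$ if there is $\kappa>0$ such that

$$\|\nabla h(x)^Tv\|\ge\kappa\|v\|^{1+\sigma}\quad\text{whenever}\quad x\in K,\quad\|v\|\le\kappa,\quad\|v-h(x)\|\le\tfrac12\|v\| . \tag{12}$$

For $v=h(x)$ this is the Łojasiewicz inequality for $\theta$. We need it for perturbed residuals as well. If $K$ is compact and LICQ holds at its feasible points, then $\sigma=0$ is an exponent, because a small $v$ forces $x$ to be near those points.

**Lemma 4** *Under Assumptions 1 and 3, $h$ has an exponent $\sigma\in[0,1)$ on every closed ball $K$.*

*Proof* For $s>0$ consider the compact set of pairs $(x,v)$ with $x\in K$, $\|v\|=s$ and $\|v-h(x)\|\le s/2$. By o-minimality it is either empty for all small $s$ or nonempty for all small $s$. In the first case there is nothing to prove. In the second, select a minimizer $(x(s),v(s))$ of $\|\nabla h(x)^Tv\|$ on this set, definably in $\mathbb R_{\rm an}$.

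The functions $x(s)$, $v(s)/s$ and $h(x(s))/s$ are bounded. Their Puiseux expansions give, as $s\to0$,

$$\|x'(s)\|\le Cs^{-\sigma},\qquad \frac{v(s)}s\to u,\qquad \frac{h(x(s))}s\to p,\qquad \frac d{ds}h(x(s))\to p$$

for some $\sigma\in[0,1)$ and vectors $u,p$. Here $\|u\|=1$ and $\|u-p\|\le1/2$, so $u^Tp\ge1/2$. For small $s$ it follows that

$$s/4\le v(s)^T\nabla h(x(s))x'(s)\le Cs^{-\sigma}\|\nabla h(x(s))^Tv(s)\| .$$

This is (12). □

**Lemma 5** *Consider a bounded run that satisfies (5) and eventually lies in a set on which $h$ has exponent $\sigma$. Suppose that $v_k\to0$, that $\sum_kJ_k$ converges, and that*

$$|R_k|+r_{N_k}^2=O(k^{-s})\qquad\text{for some }\ 0<s\le 2a/(1+\sigma).$$

*Then $\|v_k\|^2=O(k^{-s})$.*

*Proof* Put $W_k=\|v_k\|^2+R_k$. By the definition of $J_k$ and (5),

$$W_{k+1}-W_k=\hat\theta_{N_k}(x_{k+1})-\hat\theta_{N_k}(x_k)\le-c\|g_k\|^2+\frac{C\|g_k\|}{\mu_k}\le-\frac c2\|g_k\|^2+\frac{C}{\mu_k^{2}}. \tag{13}$$

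Fix a sufficiently large $M\ge1$ and let $k$ be large.

Suppose first that $W_k\ge Mk^{-s}$. Then

$$\|v_k\|^2\ge W_k/2,\qquad r_{N_k}\le\|v_k\|/2,\qquad \mu_k^{-2}\le(W_k/M)^{1+\sigma}.$$

Apply (12) with $v=v_k$. Since $v_k\to0$ and $\sigma<1$,

$$\|g_k\|\ge2\kappa\|v_k\|^{1+\sigma}-\|v_k\|^2-C\mu_k^{-1}\ge\kappa\|v_k\|^{1+\sigma}.$$

Now (13) gives $W_{k+1}\le W_k-cW_k^{1+\sigma}\le(1-ck^{-s\sigma})W_k$. Because $s\sigma\le2\sigma/(1+\sigma)<1$, this implies $(k+1)^sW_{k+1}\le k^sW_k$.

If instead $W_k<Mk^{-s}$, then (13) gives $W_{k+1}\le(M+C)k^{-s}$. The two cases show that $k^sW_k$ is bounded above, and the claim follows. □

**Theorem 2** *Let Assumptions 1–3 hold. Almost surely, every bounded run of Algorithm 1 converges and has $N_k=O(k^2\log^{14}k)$. If its limit is feasible and $h$ has exponent $\sigma$ on a neighborhood of the limit, then, with $b^*=b^*(a,\sigma)$,*

$$N_k=O\big(k^{b^*}\log^{14}k\big),\qquad \|h(x_k)\|=O\big(k^{-1+b^*/2}\big).$$

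*In particular, for $a=1$ and any feasible limit, $N_k=O(k\log^{14}k)$ and $\|h(x_k)\|=O(\log^7N_k/\sqrt{N_k})$.*

*Proof* The first statement was obtained in Theorem 1 and its proof. Let the limit be feasible and put $s=2-b^*=\min\{1,2a/(1+\sigma)\}$. By (3), (4) and (10), $|R_k|+r_{N_k}^2=O(1/k)$. Lemma 5 gives

$$\|h(x_k)\|\le\|v_k\|+r_{N_k}=O(k^{-s/2}).$$

For $N\ge k\log^2k$ we have $r_N=O(k^{-1/2})$, and therefore $\varepsilon_k(N)\le Ck^{-s/2}/\sqrt N$. So there is a constant $A$ such that, for large $k$, every $N\ge Ak^{2-s}\log^{14}k$ passes (3). Hence

$$N_k\le\max\{N_{k-1},\lceil Ak^{2-s}\log^{14}k\rceil\},$$

and the bound on $N_k$ follows by induction. The last statement follows from Lemma 4 and $b^*(1,\sigma)=1$. □

We next replace Step 2 by a prescribed growth rate.

**Theorem 3** *Let Assumptions 1–3 hold, and use an admissible rule with $N_k\asymp k^b$.*

*(i) If $b>2$, then almost surely every bounded run satisfies the conclusions of Theorem 1.*

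*(ii) Let $h$ have exponent $\sigma$ on $K$ and let $b>b^*(a,\sigma)$. Then almost surely the same conclusions hold for every bounded run that eventually lies in $K$ and has a feasible accumulation point.*

*Proof* On a bounded run $\varepsilon_k=O(k^{-b/2})$, so (i) follows from Theorem 1.

In case (ii), Lemma 2 with $D_k=k^{-b/3}$ gives $R_k\to0$. By (5) and the monotonicity of $\mu_k$, the sequence

$$\|v_k\|^2+\big(f(x_k)-\min\nolimits_Bf\big)/\mu_k+R_k$$

is nonincreasing. Therefore $\|v_k\|^2$ converges, and the feasible accumulation point forces $v_k\to0$.

Put $\bar s=\min\{b,2a/(1+\sigma)\}$. Suppose that $\|v_k\|^2=O(k^{-s})$ for some $s\in[0,\bar s)$, which is true for $s=0$. Then

$$\varepsilon_k=O\big(k^{-(s+b)/2}\big). \tag{14}$$

The number $s'=s+(\bar s-s)/4$ is smaller than both $(s+b)/2$ and $\bar s$. Lemma 2 with $D_k=k^{-s'}$, together with (4), gives $|R_k|+r_{N_k}^2=O(k^{-s'})$. Lemma 5 then yields $\|v_k\|^2=O(k^{-s'})$.

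Repeating this step brings $s$ arbitrarily close to $\bar s$. The condition $b>b^*(a,\sigma)$ is equivalent to $\bar s+b>2$. After finitely many repetitions (14) implies (8), and Theorem 1 applies. □

## 4 Lower bounds

The thresholds of Theorem 3 cannot be lowered, even for steepest descent. In this section the sample sizes need not be admissible. They may oscillate and may depend on the entire sample.

**Theorem 4** *Fix $a\in(0,1]$ and $\beta,\eta\in(0,1)$, and let $d_k=-g_k$.*

*(i) Let $\sigma=1-1/q$ for a positive integer $q$, and let $0<b\le b^*(a,\sigma)$. There is a problem with $n=3$, $m=2$, polynomial $f$ and $H$, bounded $\xi$, and $h$ of exponent $\sigma$ on $\mathbb R^3$, together with a feasible $x_1$, for which the following holds almost surely. For every sequence $N_k\asymp k^b$, the run is bounded, satisfies $h(x_k)\to0$, and does not converge.*

*(ii) Let $0<b\le2$. There is an infeasible polynomial problem of the same size, with bounded $\xi$, and a starting point such that, almost surely, the run is bounded and does not converge for every sequence $N_k\asymp k^b$.*

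*Proof* Write $x=(y,w)\in\mathbb R^2\times\mathbb R$ and start from $y_1=(1,0)$, $w_1=0$. Let $\xi$ be uniform on the circle of radius $\tau$ centered at the origin of $\mathbb R^2$, with $\tau\in(0,1]$ chosen below. Let $\bar\xi_N$ denote the sample mean. We take

$$H(x,\xi)=\big(\|y\|^2-1,\;P(w)+\xi^Ty\big)$$

with the following data.

| Case | Used for | $P(w)$ | $f(x)$ |
|---|---|---|---|
| A | (i), $b\le1$ | $0$ | $0$ |
| B | (i), $1<b\le2-2a/(1+\sigma)$ | $w^q/2$ | $-\tau w$ |
| C | (ii) | $1$ | $0$ |

In cases A and C we have $w_k=0$ for all $k$, and we ignore this variable when studying the run.

*The exponent.* In cases A and B, let $v=(v^{(1)},v^{(2)})$ be small with $\|v-h(x)\|\le\|v\|/2$. Then $\|y\|\ge1/2$, so

$$\|\nabla h(x)^Tv\|\ge\max\{|v^{(1)}|,\ |P'(w)v^{(2)}|\}.$$

If $|v^{(1)}|\ge\|v\|/4$, inequality (12) follows. Otherwise $|v^{(2)}|\ge3\|v\|/4$, and hence $|P(w)|\ge\|v\|/4>0$. This is impossible in case A. In case B it gives $|P'(w)|\ge c\|v\|^{\sigma}$. Thus (12) holds in both cases.

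*Boundedness.* Put $\Theta=\theta-\min\theta$. On the compact set $\{\Theta\le1/4\}$, the gradient $\nabla\Theta$ vanishes only where $\Theta=0$. If $x_k$ lies in this set, all trial points lie in a fixed ball. On that ball the $\nabla F_k$ are uniformly Lipschitz and

$$\|\nabla F_k-\nabla\Theta\|\le Ce_k,\qquad e_k:=\|\bar\xi_{N_k}\|+\tau/\mu_k\le2\tau .$$

As in Lemma 1, we get $\alpha_k\ge\underline\alpha>0$, and then

$$\Theta(x_{k+1})\le\Theta(x_k)-c\|\nabla\Theta(x_k)\|^2+Ce_k^2 .$$

Here $\underline\alpha,c,C$ are deterministic and independent of $\tau$. For small $\tau$, a step decreases $\Theta$ if $1/8\le\Theta(x_k)\le1/4$, and increases it by at most $1/8$ if $\Theta(x_k)<1/8$. So the run stays in $\{\Theta\le1/4\}$.

Almost surely $e_k\to0$. For any $\epsilon>0$ and all large $k$, the same inequality gives a fixed decrease when $\Theta(x_k)\ge\epsilon$, and an increase of at most $\epsilon$ otherwise. Hence $\Theta(x_k)\to0$. In particular, $\|y_k\|\to1$ and $w_k\to0$.

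*The residual in case B.* We claim that eventually

$$v_k^{(2)}\ge ck^{-a/(1+\sigma)}. \tag{15}$$

Put $\rho_k=\bar\xi_{N_k}^Ty_k$. The last coordinate satisfies

$$w_{k+1}=w_k-\alpha_k\psi_k(w_k),\qquad \psi_k(w)=qw^{q-1}(w^q/2+\rho_k)-\tau/\mu_k .$$

Define $\bar w_k>0$ by $q\bar w_k^{2q-1}=\tau/(2\mu_k)$. Then $\bar w_k$ is decreasing and $\bar w_k^q\asymp k^{-a/(1+\sigma)}$. In case B we have $a/(1+\sigma)<1/2<b/2$, so (4) gives $|\rho_k|\le\bar w_k^q/4$ for large $k$.

Considering $|w|\le\bar w_k$ and $w<-\bar w_k$ separately, we find $\psi_k(w)\le-\tau/(2\mu_k)$ for all $w\le\bar w_k$. Since $\sum_k\alpha_k/\mu_k=\infty$, there are arbitrarily large $k$ with $w_k\ge\bar w_k$. For large $k$, the map $w\mapsto w-\alpha_k\psi_k(w)$ is increasing on a fixed neighborhood of $0$. Hence $w_k\ge\bar w_k$ implies

$$w_{k+1}\ge\bar w_k-\alpha_k\psi_k(\bar w_k)\ge\bar w_{k+1}.$$

So $w_k\ge\bar w_k$ eventually, and $v_k^{(2)}=w_k^q/2+\rho_k\ge\bar w_k^q/4$. This proves (15).

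*Persistence of the sampling error.* Almost surely, for every integer $A\ge2$ and every nonempty open $O\subset\mathbb R^2$, there are infinitely many $M$ such that

$$\sqrt M\,\bar\xi_N\in O\qquad\text{for all }M\le N\le AM. \tag{16}$$

To see this, fix $A$ and a set $O$ from a countable base. By Donsker's theorem, the lower limit of the probability of (16) is at least the probability that $W(t)/t\in O$ for all $t\in[1,A]$. Here $W$ is a planar Brownian motion with the covariance of $\xi$. This probability is positive, so (16) occurs infinitely often with positive probability. The latter event is invariant under finite permutations of the sample. By the Hewitt-Savage law it has probability one.

*Nonconvergence.* Suppose that $y_k\to y^*$, so $\|y^*\|=1$. Let $y^\perp$ be the unit vector with $\det(y^*,y^\perp)=1$, and let $O$ be a small ball around $y^*+y^\perp$. Since $N_k\asymp k^b$, (16) with a sufficiently large $A$ provides arbitrarily large $l$ such that

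$$\bar\xi_{N_k}^Ty_k\ge cl^{-b/2},\qquad \det(y_k,\bar\xi_{N_k})\ge cl^{-b/2}\qquad(l\le k\le2l).$$

On these intervals $v_k^{(2)}\ge cl^{-e}$, where $e=b/2$ in case A, $e=a/(1+\sigma)$ in case B, and $e=0$ in case C. In each case $e+b/2\le1$.

The $y$-component of $g_k$ is $4(\|y_k\|^2-1)y_k+2v_k^{(2)}\bar\xi_{N_k}$. Therefore

$$\det(y_k,y_{k+1})=-2\alpha_kv_k^{(2)}\det(y_k,\bar\xi_{N_k})\le-c/l\qquad(l\le k\le2l).$$

A continuous branch of the polar angle near $y^*$ thus decreases by at least a fixed positive amount between iterations $l$ and $2l$. This contradicts $y_k\to y^*$. □

**Corollary 1** *Let $\mu_k=k^a$ and $N_k=\lceil k^b\rceil$, with $0<a\le1$ and $b>0$. Consider all problems, starting points and directions satisfying Assumptions 1–3.*

*(i) Almost sure convergence of every bounded run with a feasible accumulation point holds throughout this class if and only if $b>1$ and $a+b\ge2$.*

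*(ii) Almost sure convergence of every bounded run holds throughout this class if and only if $b>2$.*

*Proof* If $b>1$ and $b\ge2-a$, then $b>b^*(a,\sigma)$ for every $\sigma<1$. Apply Lemma 4 and Theorem 3(ii) on balls of integer radius. If $b\le1$ or $b<2-a$, then $b\le b^*(a,1-1/q)$ for some $q$, and Theorem 4(i) applies. Part (ii) follows from Theorems 3(i) and 4(ii). □

A scalar example clarifies the roles of the cumulative sample and of LICQ. Take $f=0$ and $H(x,\xi)=x+\xi$ with standard normal $\xi$. Let $d_k=-g_k$, $\beta=1/2$ and $\eta\le1/2$. Then $x_{k+1}$ is minus the current sample mean.

If an independent sample of size $\lceil k^b\rceil$ is drawn at each iteration, every second increment is an independent normal variable with standard deviation of order $k^{-b/2}$. The length is then almost surely infinite for all $b\le2$. With a cumulative sample it is finite for all $b>1$, by Theorem 3 with $a=1$.

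For a cumulative sample with $b\le1$, the sizes $\lceil k^b\rceil$ pass through every positive integer. The length is then at least $\sum_N|\xi_{N+1}-\bar\xi_N|/(N+1)=\infty$, although the run converges. This example and case B with $q=1$ both satisfy LICQ. So, for these schedules, $b>\max\{1,2-2a\}$ is the exact condition guaranteeing finite length even under LICQ. Our example of nonconvergence for $b\le1$, case A, has a redundant constraint and violates LICQ.

## 5 Conclusions

For smooth subanalytic problems and penalty parameters $k^a$, we have determined which power-law growth rates of a cumulative sample guarantee almost sure convergence of bounded runs. Summability of the sampling errors gives the right exponent if infeasible runs are included. It is too restrictive for runs that approach feasibility, where the critical exponent falls from two to one when $a=1$. Algorithm 1 adapts to feasibility and to the degeneracy of the constraints, and exceeds the corresponding threshold by at most a logarithmic factor.

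We have not tried to optimize the powers of the logarithm. The lower bounds concern this penalty method with sample sizes of exact order $k^b$, and are not oracle complexity bounds. The convergence theorems do not cover the geometric penalty update or the sample size decreases used in [17].

## 6 Appendix

We prove Lemma 3. Selecting a point of least gradient on each level set is Kurdyka's device [19]. The bound on the speed of moving level sets follows an idea of Daniilidis and Drusvyatskiy [11].

All statements below concern sufficiently large $t$. We write $\nabla$ for $\nabla_z$, and "integrable" means integrable at infinity. We may assume $\gamma\le1$.

**Lemma 6** *Let $\mathcal D\subset Z\times[T,\infty)$ be definable. Let $Q$ be definable and $C^1$ on a neighborhood of $\mathcal D$, and bounded on $\mathcal D$. Then there is a positive, definable, integrable function $\omega$ such that $|\partial_tQ|\le\omega(t)(1+\|\nabla Q\|)$ on $\mathcal D$ for large $t$.*

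*Proof* Let $\varphi(t)$ be the minimum of $1$ and the supremum of $|\partial_tQ|/(1+\|\nabla Q\|)$ over the fiber of $\mathcal D$ at $t$. Put $\varphi(t)=0$ if the fiber is empty. If $\varphi$ eventually vanishes, take $\omega(t)=t^{-2}$.

Otherwise $\varphi$ is eventually positive. Select a definable curve $\zeta(t)$ in the fibers along which the ratio is at least $\varphi(t)/2$. The chain rule gives

$$\varphi(t)/2\le\Big|\frac d{dt}Q(\zeta(t),t)\Big|+\|\zeta'(t)\| .$$

The right side is integrable, since $Q(\zeta(t),t)$ and $\zeta(t)$ are bounded and definable. Thus $\varphi$ is definable and integrable, so it tends to zero. It therefore eventually equals the supremum, and we take $\omega=\varphi$. □

*Proof of Lemma 3* We construct a bounded function of $(V(t),t)$ whose derivative is at most $-\frac\gamma2\|\nabla G\|$ plus an integrable term.

*Step 1: a reparametrization of the levels.* For $v$ in the compact interval $G(Z,t)$, select definably a minimizer $\chi(v,t)$ of $\|\nabla G(\cdot,t)\|$ on $\{z\in Z:G(z,t)=v\}$. Cell decomposition gives definable $C^1$ functions $\ell_0(t)<\dots<\ell_r(t)$ with $G(Z,t)=[\ell_0(t),\ell_r(t)]$, such that between consecutive graphs $\chi$ is $C^1$ and each $\partial_v\chi_i$ has constant sign.

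On each of these open strips put $\Psi=\sum_i\pm\chi_i$, with signs chosen so that $\partial_v\Psi=\sum_i|\partial_v\chi_i|$. The function $\Psi$ is bounded and definable. Differentiating $G(\chi(v,t),t)=v$ in $v$ and using the minimality of $\chi$ gives

$$\partial_v\Psi(G(z,t),t)\,\|\nabla G(z,t)\|\ge1 \tag{17}$$

whenever $z\in Z$ and $G(z,t)\notin\{\ell_0(t),\dots,\ell_r(t)\}$.

Apply Lemma 6 on this set to $Q(z,t)=\Psi(G(z,t),t)$. By (17), $\|\nabla Q\|\ge1$. We obtain a definable, integrable $C^1$ function $\omega\ge\omega_0$ such that

$$|\partial_t\Psi+\partial_v\Psi\,\partial_tG|\le\omega\,\partial_v\Psi\,\|\nabla G\| . \tag{18}$$

*Step 2: fast and slow strips.* Call $(v,t)$ *fast* if

$$\ell_0(t)<v<\ell_r(t),\qquad |v-\ell_i(t)|\ge\omega(t)\ \text{ for all }i,\qquad \partial_v\Psi(v,t)\le\frac{\gamma}{4\omega(t)} .$$

The fast set is closed and definable. On each strip $\Psi$ is bounded and nondecreasing in $v$, so $\int\partial_v\Psi\,dv\le C$. Hence the values $v\in[\ell_0-\omega,\ell_r+\omega]$ that are not fast have measure at most $C\omega(t)$.

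A second cell decomposition gives definable $C^1$ functions

$$\ell_0-\omega=m_0<m_1<\dots<m_p=\ell_r+\omega$$

such that each open strip between consecutive graphs is either contained in the fast set or disjoint from it. In the first case the closed strip $m_{j-1}\le v\le m_j$ is fast as well. In the second case we call the closed strip *slow*; its width is at most $C\omega$.

On each closed strip we define a bounded, definable $C^1$ function $\Phi_j(v,t)$, nondecreasing in $v$. We show that, for almost every $t$ with $V(t)$ in that strip,

$$\partial_t\Phi_j+\partial_v\Phi_j\,V'(t)\le-\frac\gamma2\|\nabla G(z(t),t)\|+\varrho(t), \tag{19}$$

where $\varrho\ge0$ is integrable.

On a fast strip take $\Phi_j=\Psi$. There (17) gives $\omega\le\gamma\|\nabla G\|/4$. By (7), (18) and (17), the left side of (19) is at most

$$\partial_v\Psi\big(\omega\|\nabla G\|-\gamma\|\nabla G\|^2+\omega^2\big)\le-\frac\gamma2\,\partial_v\Psi\,\|\nabla G\|^2\le-\frac\gamma2\|\nabla G\| .$$

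For a slow strip, the function $Q_j=(G-m_{j-1})/\omega$ is bounded on $\{(z,t):z\in Z,\ m_{j-1}\le G\le m_j\}$. Lemma 6 gives a definable, integrable $C^1$ function $\omega_1\ge\omega$, common to all slow strips, with

$$|\partial_tQ_j|\le\omega_1\big(1+\|\nabla G\|/\omega\big)$$

on that set. Take $\Phi_j=(v-m_{j-1})/\omega_1$ and put $\vartheta=\omega/\omega_1\in(0,1]$. Since $\Phi_j(G,t)=\vartheta Q_j$,

$$\partial_t\Phi_j+\partial_v\Phi_j\,\partial_tG\le C|\vartheta'|+\omega+\|\nabla G\| .$$

By (7), the left side of (19) is at most

$$C|\vartheta'|+2\omega+\|\nabla G\|-\frac{\gamma\|\nabla G\|^2}{\omega_1}\le-\|\nabla G\|+C|\vartheta'|+2\omega+\frac{\omega_1}\gamma .$$

The function $\vartheta$ is bounded and definable, so $|\vartheta'|$ is integrable. This proves (19).

*Step 3: joining the strips.* Let $\pi_j(t)$ be the projection of $V(t)$ onto $[m_{j-1}(t),m_j(t)]$, and put

$$\Lambda(t)=\sum_{j=1}^p\Phi_j(\pi_j(t),t).$$

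The function $\Lambda$ is bounded and Lipschitz on each $[k,k+1)$. It has no upward jumps, because $V$ has none and each $\Phi_j$ is nondecreasing in $v$.

Almost everywhere on the set where $\pi_j=V$ we have $\pi_j'=V'$, so (19) bounds the derivative of the $j$th term. At each $t$ at least one index is of this kind. For any other index, at noninteger $t$, the $j$th term coincides locally with $\Phi_j(m_{j-1}(t),t)$ or $\Phi_j(m_j(t),t)$. These finitely many functions are bounded and definable, so their derivatives are integrable. Consequently, almost everywhere,

$$\Lambda'(t)\le-\frac\gamma2\|\nabla G(z(t),t)\|+\varrho_1(t)$$

with $\varrho_1$ integrable. Integrating and using the boundedness of $\Lambda$ proves the lemma. □
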